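# Error-Correcting Learning Dynamics in Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the corrupted regime of Tsuchiya, Ito, and Luo (2025), players may deviate from a prescribed algorithm and their observations may be altered. Known dynamics then reach an equilibrium only up to the *mean* corruption per round, which does not vanish when a constant fraction of the rounds is corrupted. We show that in two-player zero-sum games the right quantity is the *median*. For every $\gamma>0$, we construct deterministic uncoupled dynamics whose output after $T$ rounds has duality gap $\widetilde O(\log(m_xm_y)/T+\delta)$. Here $m_x,m_y$ are the numbers of actions and $\delta$ is the unknown $(1/2+\gamma)$-quantile of the per-round corruption. The fast rate of the honest regime therefore survives an all-knowing adversary who controls 49% of the rounds. If the adversary controls 99%, each player still obtains a short list containing a strategy of this quality. For multi-player general-sum games, we show that any deterministic uncoupled dynamics can be simulated exactly when a $1/2+\gamma$ fraction of the rounds is uncorrupted. This yields convergence to the correlated equilibria of the true game. The threshold $1/2$ and the linear dependence on $\delta$ are optimal.

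## 1 Introduction

Players who repeatedly face an unknown game can find an equilibrium by running no-regret algorithms and averaging their play (Foster and Vohra, 1997; Freund and Schapire, 1999). With optimistic algorithms, the error in a two-player zero-sum game is $O(\log(m_xm_y)/T)$ (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). For square games, this is optimal for the average play of deterministic dynamics (Tsuchiya, 2026). Regret independent of $T$ is now also known in general-sum games (Liu et al., 2026; Abbadi et al., 2026; Soleymani and Piliouras, 2026).

These rates assume that everyone follows the algorithm and observes correct utilities. Tsuchiya et al. (2025) removed this assumption and asked which convergence rates are possible in a corrupted game. If the total corruption is $C$, their zero-sum dynamics have error $O((\log(m_xm_y)+C)/T)$. Their lower bounds concern regret, and leave open whether finding an equilibrium must cost $C/T$.

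The term $C/T$ is a serious limitation: an adversary who controls one round in a hundred keeps it constant forever. Repeating each step and taking medians does not help, since the adversary can corrupt all repetitions of one step in a hundred. Reconstructing the payoff matrix gives up the logarithmic dependence on the number of actions.

**Our contributions.** We show that the players can *correct* corruption. Expected utilities are linear in each opponent's strategy. A player who mixes her strategies according to a linear code therefore causes her opponent to observe an encoding of the corresponding utility vectors, although neither player knows the game.

**Two-player zero-sum games.** Let $\delta_\alpha$ be the $\alpha$-quantile of the per-round corruption.

**Theorem 1** (Informal version of Theorem 5). *For every $\gamma\in(0,1/4]$, there are deterministic uncoupled dynamics, agnostic to the corruption, whose output has duality gap $\widetilde O(\log(m_xm_y)/T+\delta_{1/2+\gamma})$. Each player also obtains $\widetilde O(1)$ candidate strategies, and some pair of candidates has gap $\widetilde O(\log(m_xm_y)/T+\delta_\gamma)$.*

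Since $\delta_{1/2+\gamma}\le 4C/T$, this bound is never worse than the earlier one, up to logarithmic factors. The dynamics can also be given a regret guarantee (Corollary 10).

**Multi-player general-sum games.** With many players, we obtain the same threshold when the remaining rounds are exactly uncorrupted.

**Theorem 2** (Informal version of Theorem 11). *In any $n$-player game, $S$ rounds of any deterministic uncoupled dynamics can be simulated exactly in $O(nS(S+n)/\gamma^3)$ rounds, provided that $\delta_{1/2+\gamma}=0$.*

Theorem 12 shows that both results fail at $\gamma=0$. In the language of robust statistics, equilibrium learning has breakdown point exactly $1/2$. It also shows that the time average of play cannot avoid the term $C/T$, so a different output rule is necessary.

**Table 1:** Equilibrium error, with $H=\log(m_xm_y)$ and $\gamma=0.01$. The general-sum rows omit polynomial factors in the numbers of players and actions.

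| Game | Reference | Corrupted regime | 49% of rounds arbitrary, the rest honest |
|---|---|---|---|
| Zero-sum | Tsuchiya et al. (2025) | $O((H+C)/T)$ | $\Theta(1)$ |
| Zero-sum | Theorem 5 | $\widetilde O(H/T+\delta_{0.51})$ | $\widetilde O(H/T)$ |
| General-sum | Tsuchiya et al. (2025) | $O((\log T+C)/T)$ | $\Theta(1)$ |
| General-sum | Theorem 11 | $\widetilde O(1/\sqrt T)$ if $\delta_{0.51}=0$ | $\widetilde O(1/\sqrt T)$ |

**Techniques and related work.** Guarantees under a total corruption budget also appear in Zhou et al. (2025) for games and in Gösgens and Van Parys (2025) for convex optimization. Tolerating a constant fraction of errors is the subject of interactive coding (Schulman, 1996; Hoza and Schulman, 2016). From that area we take the plan of list decoding first and voting afterwards (Ghaffari and Haeupler, 2014; Braverman and Efremenko, 2014). Its theorems do not apply directly, for three reasons. Our players have no given channel. Their only access to their input, the game, is itself corrupted. Finally, when $\delta>0$, no observation need be exactly right. Real-valued codes are studied by Candès and Tao (2005) and, online under weighted norm bounds on the noise, by Schulman and Srivastava (2017).

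The main difficulty is that each step makes little progress, so fresh decoding noise at every step would overwhelm it. Our key tool, Lemma 7, is an online list decoder whose correct output is accurate and *rarely changes*. It uses heavy-tailed sketches in the style of Indyk (2006) and Scheffé's selection method (Devroye and Lugosi, 2001). We apply it to dyadic blocks, as in Dwork et al. (2010). On top of it we run a method in which wrong strategies do no harm. This method combines restricted games (McMahan et al., 2003), a smoothed duality gap (Nesterov, 2005), and an extragradient step (Nemirovski, 2004).

The dynamics are uncoupled: there is no side channel, no shared randomness, and no prior knowledge of the utilities. The players do know $T$, store their history, and convey information through their play. Our results concern the number of rounds, and the zero-sum decoders use exhaustive search.

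## 2 Preliminaries

**Notation and conventions.** We write $\Delta_m$ for the probability simplex and $e_a$ for its vertices. Every player has at least two actions, and $T\ge3$. The notation $\widetilde O$ hides factors $(\log T/\gamma)^{O(1)}$ and nothing that depends on the game. Ties are broken by fixed rules.

An *array* is a sequence $v=(v_1,\dots,v_d)$ of vectors in $[-1,1]^m$. For a matrix $W$, let $(Wv)_t=\sum_sW_{ts}v_s$. For arrays and their differences, define
$$\|v\|_\star=\max_a\sum_s|v_s(a)|,\qquad \mathrm{dist}_a(v,v')=\frac1d\sum_s|v_s(a)-v'_s(a)|,\qquad \mathrm{dist}=\max_a\mathrm{dist}_a .$$
Note that $\|\sum_s\lambda_sv_s\|_\infty\le\|v\|_\star$ for all $\lambda\in[0,1]^d$.

Let $\phi(G)=\log\sum_ae^{G(a)}$ and $\sigma=\nabla\phi$. Smoothness of $\phi$ and Pinsker's inequality give, respectively,
$$\phi(G+z)\le\phi(G)+\langle\sigma(G),z\rangle+\tfrac12\|z\|_\infty^2,\tag{1}$$
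$$\phi(G+z)\le\phi(G)+\langle\sigma(G+z),z\rangle-\tfrac12\|\sigma(G+z)-\sigma(G)\|_1^2.\tag{2}$$

### 2.1 Two-player zero-sum games

Given $A\in[-1,1]^{m_x\times m_y}$, the $x$-player maximizes $x^\top Ay$ and the $y$-player minimizes it. Let $\nu$ be the value of the game, let $H=\log(m_xm_y)$, and define
$$\mathrm{val}(x)=\min_jx^\top Ae_j,\qquad \mathrm{Gap}(x,y)=\max_ie_i^\top Ay-\mathrm{val}(x).$$
A pair with gap at most $\varepsilon$ is an $\varepsilon$-approximate Nash equilibrium. The regret of the $x$-player is $\mathrm{Reg}_x^T=\max_{x^*}\sum_t\langle x^*-x^{(t)},Ay^{(t)}\rangle$.

### 2.2 Multi-player general-sum games

Player $i\in[n]$ has $m_i\le m$ actions and a utility function $u_i$ with values in $[-1,1]$. Let $U_i(x_{-i})$ be the vector of expected utilities of her actions against the strategies $x_{-i}$. This map is multilinear.

A distribution over action profiles is an $\varepsilon$-approximate correlated equilibrium if no player gains more than $\varepsilon$ by applying a function to her recommended action. If every player has swap regret at most $\varepsilon S$ after $S$ rounds, then $\frac1S\sum_s\bigotimes_ix_i^{(s)}$ is such an equilibrium (Foster and Vohra, 1997).

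## 3 The Corrupted Regime and Its Quantiles

We use the model of Tsuchiya et al. (2025). In each round $t=1,\dots,T$:

1. Player $i$'s algorithm suggests $\widehat x_i^{(t)}$, based on her past observations.
2. She actually plays $x_i^{(t)}=\widehat x_i^{(t)}+\widehat c_i^{(t)}\in\Delta_{m_i}$.
3. She observes $\widetilde u_i^{(t)}=U_i(x_{-i}^{(t)})+\widetilde c_i^{(t)}\in[-1,1]^{m_i}$.

After round $T$, each algorithm produces an output. The corruption may depend on the game, the current suggestions, and the internal states of all algorithms. Put
$$c^{(t)}=\sum_i\big(\|\widehat c_i^{(t)}\|_1+\|\widetilde c_i^{(t)}\|_\infty\big),\qquad C=\sum_tc^{(t)},$$
and let $C_i$ be player $i$'s share of $C$. Multilinearity gives
$$\|\widetilde u_i^{(t)}-U_i(\widehat x_{-i}^{(t)})\|_\infty\le c^{(t)}.\tag{3}$$

**Definition 1** (Corruption quantile). For $\alpha\in(0,1)$, let $\delta_\alpha$ be the $\lceil\alpha T\rceil$-th smallest of $c^{(1)},\dots,c^{(T)}$.

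By Markov's inequality, $\delta_\alpha\le C/((1-\alpha)T)$. We use the following known results only for Corollary 10 and the last claim of Theorem 11.

**Theorem 3.** *(i) (Tsuchiya et al., 2025, Theorem 6.) In zero-sum games, there are corruption-agnostic uncoupled dynamics with $\mathrm{Reg}_x^T=O(\sqrt{(H+C)\log m_x}+C_x)$, and symmetrically for the $y$-player.*

*(ii) (Anagnostides et al., 2022.) In general-sum games, there are deterministic uncoupled dynamics whose swap regret after $S\ge2$ uncorrupted rounds is $O(nm^{5/2}\log S)$.*

## 4 Error-Correcting Dynamics in Two-player Zero-sum Games

### 4.1 Learning dynamics

Call $Aq$ the *image* of a strategy $q$ of the $y$-player, and $-A^\top p$ the image of a strategy $p$ of the $x$-player. By (3), each player observes the image of the opponent's suggestion up to error $c^{(t)}$. With this convention, both players run the same procedure.

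Codewords must be mixed strategies, so we need codes whose rows are probability vectors. The following lemma is proved in Appendix A.

**Lemma 4** (Mixing codes). *There is an absolute constant $c_0\ge2$ with the following property. Let $\beta\in(0,1/2]$, $r\ge c_0d/\beta^2$, and $\kappa\ge c_0\beta^{-3}\log(d/\beta)$. Then there is a row-stochastic $W\in\mathbb R^{r\times d}$ such that, for every $z\in\mathbb R^d$, fewer than $\beta r$ rows $t$ violate*
$$\frac{\|z\|_1}{\kappa d}\le|(Wz)_t|\le\frac{\kappa\|z\|_1}{d}.\tag{4}$$

We call such a matrix a *$\beta$-code*. All codes are fixed in advance. Set
$$h=\lceil\log_2T\rceil,\quad L=\lceil10/\gamma\rceil,\quad K=8L,\quad V=(h+1)L,\quad M=V+KV^3,$$
$$\theta=\frac1{12hL},\qquad Q=\frac L\theta,\qquad \beta=\frac\theta{Q^3}.$$
Time is divided into $L$ *stages*, each stage into $N$ *epochs*, and each epoch into $B$ rounds. The parameters $N,B,D,R,\kappa$ are specified at the end of this subsection.

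**Step 1: slots and readings.** In each epoch, a player fills $D$ *slots* with strategies $q_1,\dots,q_D$. Unused slots hold the uniform strategy. In round $t$ of the epoch she suggests $\sum_sW_{ts}q_s$, where $W$ is a $B\times D$ $L^{-2}$-code.

At the end of the epoch, her opponent repeats the following $L$ times. He chooses a group of $B/L$ not yet chosen rounds and an array $v$, so as to minimize the largest $\ell_\infty$ distance between $(Wv)_t$ and his observation over the rounds $t$ of the group. The $L$ resulting arrays are his *readings* of the epoch.

**Step 2: packets.** To send a sequence of $d$ strategies over $w$ consecutive epochs, a player mixes them with an $Rw\times d$ $(\beta/2)$-code $W$. She places $R$ of the mixtures in slots of each epoch, where $R$ is odd. For an array $v$ of length $d$, a reading $o$, and a coordinate $a$, let
$$\mathrm{score}_a(v,o)=\operatorname*{median}_t\,|(Wv)_t(a)-o_t(a)|,$$
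where $t$ ranges over the packet's $R$ slots in the epoch of $o$.

The receiver runs one decoder for each *tolerance* $\rho\in\{1,2^{-1},\dots,2^{-h}\}$. Say that $v$ *matches* $o$ if $\mathrm{score}_a(v,o)\le\rho$ for all $a$. The decoder keeps a list of arrays, initially empty. A reading is *covered* if some member of the list matches it. After each epoch, the decoder does the following.

1. While some array matches at least $\theta w$ uncovered readings of this transmission, append such an array to the list.
2. For each pair of members, take the first coordinate $a$ at which $\mathrm{dist}_a=\mathrm{dist}$. Let $\mathcal I$ be the set of these coordinates. Join two members by an edge if their distance is at most $16\kappa^3\rho$.
3. For each reading $o$ of the current epoch, *select* a member minimizing $\max_{a\in\mathcal I}\mathrm{score}_a(\cdot,o)$. The *estimate* for $o$ is the oldest member of the selected member's connected component.

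A sole member is always selected. If the list is empty, the estimate is zero. There are $Lw$ readings and each new member covers at least $\theta w$ more of them, so the list has at most $Q$ members.

**Step 3: posts and views.** This step restarts in every stage. At the start of each epoch $k\in[N]$, each player *posts* $M$ strategies. Let $w_k$ be the largest power of two dividing $k$. The posts of epochs $k-w_k+1,\dots,k$ form a *block*, which is sent as a packet during epochs $k,\dots,k+w_k-1$.

The blocks in transmission during epoch $k$ correspond to the binary expansion of $k$. There are at most $h$ of them, and they partition all posts made so far. Hence $\sum_kw_k\le hN$. For each reading of epoch $k$ and each tolerance, concatenating the estimates of these blocks gives a *view*: an estimate of the images of all the opponent's posts so far. Each epoch has $V$ views.

Let $\mu=\lfloor N/(16hL)\rfloor$. Call weights $\lambda$ *feasible* if $0\le\lambda_s\le1$ and $\sum_s\lambda_s=\mu$. For a view $v$ of an epoch $k\ge\mu$, let $\lambda$ be feasible weights minimizing $\phi(\sum_s\lambda_sv_s)$, and set
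$$G(v)=(1-1/\mu)\sum_s\lambda_sv_s.$$
In epoch $k+1$, the player posts:

- **(a)** $\sigma(G(v))$ for each view $v$ of epoch $k$;
- **(b)** $\sigma(G(v')+v_s)$ for each $k'\in\{k-K,\dots,k-1\}$, each view $v'$ of epoch $k'$, each view $v$ of epoch $k$, and each type-(a) post $s$ made by the opponent in epoch $k'+1$.

Posts whose formula is undefined are uniform.

**Step 4: candidates.** Step 3 will ensure that some mixture of the $x$-player's posts is nearly optimal. However, it is the $y$-player who sees their images and can find the weights. She sends the weights back using two pure strategies as symbols. We will show that either these symbols are distinguishable or the $x$-player already has a nearly optimal pure strategy.

We describe Steps 4 and 5 for the $x$-player's output. A copy with the roles exchanged runs in parallel.

A *file* is a sequence of strategies. Once created, it is sent as an $N$-epoch packet in every later stage. At the end of a stage, the receiver's *guesses* for the file are the members of all $h+1$ lists, padded with zero arrays to $(h+1)Q$ guesses.

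Let $d_0=MN$. Assign to each nonzero vector in $\{0,1/d_0,\dots,1\}^{d_0}$ a binary word of length $O(d_0\log(d_0+1))$, so that any two of these words show each of the patterns $00,01,10,11$ in at least a fifth of the positions. Random words have this property with positive probability, by Hoeffding's inequality and a union bound.

The $y$-player starts with the file $(e_1)$. At the end of every stage, the players create the following files from that stage's posts and guesses.

- **Archive** ($x$-player): her $d_0$ posts of this stage.
- **Pure candidates** ($x$-player): for each guess $g$ of the initial file, the strategy $e_i$ with $i\in\arg\max g$.
- **Messages** ($y$-player): one for each guess $v$ of an archive and each guess $g$ of a pure candidate. She takes $j\in\arg\max g$ and feasible $\lambda$ minimizing $\max_a\sum_s\lambda_sv_s(a)$. She rounds $\lambda$ up to multiples of $1/d_0$ and spells its word using $e_1$ for $0$ and $e_j$ for $1$.
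- **Mixed candidates** ($x$-player): one for each guess of a message. She finds a codeword $b$ and vectors $g^0,g^1$ for which $(g^{b_s})_s$ is closest to the guess in $\mathrm{dist}$. She mixes the corresponding archive with the normalized weights encoded by $b$.
- **Challenges** ($y$-player): for each guess $g$ of a pure or mixed candidate, the strategy $e_j$ with $j\in\arg\max g$.

The number, length, and origin of the files do not depend on the observations, so both players know what each slot is used for.

**Step 5: voting.** Every reading $o$ of the $x$-player casts a vote on every candidate $x$. The vote is $-\infty$ if $x$ was not created before the stage of $o$. Otherwise it is $\min_q\langle x,o_q\rangle$, where $q$ ranges over the challenges sent in that stage and $o_q$ is the entry of the first slot of $q$. An empty minimum is $+\infty$. Note that the slots of a one-strategy file hold that strategy itself. The output $x^{\rm out}$ is a candidate with the largest median vote.

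**Remaining parameters.** The rules of Step 4 have constant depth, so the number $F$ of files is $\widetilde O(1)$. Every packet sent over $w$ epochs contains $\widetilde O(w)$ strategies. Hence Lemma 4 applies to all packets with one odd $R=\widetilde O(1)$. Put $D=R(h+F)$, and let $\kappa=\widetilde O(1)$ be large enough for all codes.

Let $B_0$ be the least multiple of $L$ that is at least $c_0DL^4$. Let $N$ be the largest integer of the form $2^j-1$ with $LNB_0\le T$, so that every block finishes within its stage. Let $B=L\lfloor T/(L^2N)\rfloor\ge B_0$. Fewer than $L^2N\le T/L$ rounds are left over, and they are ignored.

We may assume $\mu\ge1$, since otherwise $T=\widetilde O(1)$ and the bounds below are trivial. Then $T/\mu$ and $d_0/\mu$ are $\widetilde O(1)$, and so is $B$.

### 4.2 Convergence rate and analysis

**Theorem 5** (Duality gap upper bounds). *Let $\gamma\in(0,1/4]$. The above dynamics are deterministic, and each player uses only $T$, $\gamma$, her own number of actions, and her own observations. For every game and every corruption:*

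*(i) The outputs satisfy*
$$\mathrm{Gap}(x^{\rm out},y^{\rm out})=\widetilde O\Big(\frac{\log(m_xm_y)}T+\delta_{1/2+\gamma}\Big).$$

*(ii) Each player has $\widetilde O(1)$ candidates, and some pair of candidates has gap $\widetilde O(\log(m_xm_y)/T+\delta_\gamma)$.*

Fix $\alpha\in\{\gamma,1/2+\gamma\}$ and put $\delta=\delta_\alpha$. We may assume $2\kappa D\delta\le1$, since the gap is always at most $2$. Let $\rho$ be the smallest tolerance that is at least $2\kappa D\delta$. Then $\rho=\widetilde O(\delta+1/T)$. We analyze only the decoders with this tolerance, using the following terms.

- A round is *clean* if $c^{(t)}\le\delta$.
- A reading is *accurate* if each entry is within $\rho$, in $\ell_\infty$, of the image of its slot.
- An epoch is *usable* if at least a $2/L$ fraction of its rounds is clean.
- A stage is *usable* if at least $N/L$ of its epochs are usable.

**Lemma 6** (Readings). *If a fraction $f$ of an epoch is clean, each player has more than $fL-2$ accurate readings of it. In particular, a usable epoch gives each player an accurate reading.*

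*Proof.* Call a group *early* if at least $B/L$ clean rounds were unchosen when it was formed. The true array $v^*$ was then available with residual at most $\delta$, so the chosen array $v$ has residual at most $\delta$. Hence $\|(W(v-v^*))_t\|_\infty\le2\delta$ in the clean rounds of the group. If there are at least $B/L^2$ such rounds, applying Lemma 4 to each coordinate gives $\|v-v^*\|_\star\le2\kappa D\delta\le\rho$.

Fewer than $B/L$ clean rounds lie outside the early groups, and at most $B/L$ lie in inaccurate early groups. So the accurate groups contain more than $fB-2B/L$ rounds, and each has size $B/L$. ∎

**Lemma 7** (Stable list decoding). *Consider a packet with array of images $v^*$, sent over $w$ epochs.*

*(i) Fewer than $2\theta w$ usable epochs end with no list member within distance $2\kappa\rho$ of $v^*$.*

*(ii) One can discard at most $3\theta w$ epochs so that the following holds. In each remaining usable epoch, all accurate readings give the same estimate, and it is within distance $16Q\kappa^3\rho$ of $v^*$. Along these epochs, the estimate changes fewer than $Q$ times.*

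*Proof.* Call an epoch *atypical for $(v,a)$* if at least half of its $R$ rows violate (4) for $z=(v_s(a)-v_s^*(a))_s$. By Lemma 4, each pair $(v,a)$ has fewer than $\beta w$ atypical epochs. In any other epoch, every accurate reading $o$ satisfies
$$\mathrm{dist}_a(v,v^*)/\kappa-\rho\ \le\ \mathrm{score}_a(v,o)\ \le\ \kappa\,\mathrm{dist}_a(v,v^*)+\rho.\tag{5}$$
Lemma 4 holds for all $z$ at once, so it does not matter that the list is built adaptively.

(i) Consider the end of an epoch at which every member is farther than $2\kappa\rho$ from $v^*$. By (5), a member can match accurate readings only in epochs atypical for its worst coordinate. So the covered accurate readings lie in at most $Q\beta w\le\theta w$ epochs. Fewer than $\theta w$ accurate readings are uncovered, because $v^*$ matches all of them and the while-loop has stopped. By Lemma 6, fewer than $2\theta w$ usable epochs have occurred so far.

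(ii) Discard the epochs counted in (i). Also discard those atypical for some $(v,a)$ with $v$ in the final list and $a$ in the final set $\mathcal I$. There are at most $Q^3\beta w=\theta w$ of these.

In a remaining usable epoch, the list contains some $u$ with $\mathrm{dist}(u,v^*)\le2\kappa\rho$. Suppose an accurate reading selects $v\ne u$. By (5), the scores of $u$ on the current set $\mathcal I$ are at most $(2\kappa^2+1)\rho$. The same then holds for $v$, so (5) gives $\mathrm{dist}_a(v,v^*)\le4\kappa^3\rho$ for all $a\in\mathcal I$. One of these coordinates attains $\mathrm{dist}(v,u)$. Therefore $\mathrm{dist}(v,u)\le6\kappa^3\rho$ and $\mathrm{dist}(v,v^*)\le8\kappa^3\rho$.

The members within $8\kappa^3\rho$ of $v^*$ are pairwise adjacent, so they lie in one component. Every accurate reading thus returns the oldest member of that component. It is within $8\kappa^3\rho+16(Q-1)\kappa^3\rho$ of $v^*$. It is determined by the current list and $v^*$, so it changes only when the list grows. ∎

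**Lemma 8** (Posts contain an equilibrium). *In every usable stage, there are feasible weights $\lambda'$ on the $x$-player's posts $p_s$ and $\lambda$ on the $y$-player's posts $q_s$ with*
$$\mathrm{Gap}\Big(\frac1\mu\sum_s\lambda'_sp_s,\ \frac1\mu\sum_s\lambda_sq_s\Big)=\widetilde O(H/T+\rho).$$

*Proof.* Discard the epochs given by Lemma 7(ii) for all blocks of both players. This removes at most $6\theta hN=N/(2L)$ epochs. Let $k_1<\dots<k_J$ be the remaining usable epochs, so $J\ge N/(2L)$. In each of them, define a player's *true view* as the view given by an accurate reading and tolerance $\rho$.

*Variation of the errors.* Let $E_j$ be the $x$-player's true view at $k_j$ minus the true images, extended by zero to later posts. Define $E_j'$ likewise for the $y$-player. Let $E_0=E_0'=0$, and put
$$\xi_j=\|E_j-E_{j-1}\|_\star+\|E'_j-E'_{j-1}\|_\star.$$
Each $E_j$ is a sum of contributions from blocks. Block $k$ contributes zero outside its transmission. During its transmission, its contribution takes at most $Q$ successive values, each of norm at most $16Q\kappa^3\rho Mw_k$. Hence
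$$\sum_{j=1}^J\xi_j\le64Q^2\kappa^3\rho M\sum_kw_k=\widetilde O(N\rho).\tag{6}$$

*The potential.* For $j\ge\mu$, let $\Phi_j$ be the sum over both players of $\min_\lambda\phi(\sum_s\lambda_sv_s)$, where $v$ is the true view at $k_j$ and $\lambda$ is feasible. We have $\Phi_\mu\le H+2\mu$. Old weights remain feasible whatever is posted later, so
$$\Phi_{j+1}\le\Phi_j+\xi_{j+1}.\tag{7}$$
We claim that if $j+2\le J$ and $k_{j+1}-k_j\le K$, then
$$\Phi_{j+2}-H\le(1-1/\mu)(\Phi_j-H)+4(\xi_{j+1}+\xi_{j+2}).\tag{8}$$

Let $G$ and $G'$ be the two players' vectors $G(\cdot)$ for their true views at $k_j$. In epoch $k_j+1$ they post $p^0=\sigma(G)$ and $q^0=\sigma(G')$. Let $g$ and $g'$ be the estimates of $Aq^0$ and $-A^\top p^0$ in the true views at $k_{j+1}$, and let $\zeta,\zeta'\le2$ be their $\ell_\infty$ errors. Since $E_j$ and $E_j'$ vanish on these posts, $\zeta+\zeta'\le\xi_{j+1}$.

By rule (b), the players post $p^1=\sigma(G+g)$ and $q^1=\sigma(G'+g')$ in epoch $k_{j+1}+1\le k_{j+2}$. Using (1), then (2) and $\|Aq^1-g\|_\infty\le\|q^1-q^0\|_1+\zeta$, we obtain
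$$\begin{aligned}\phi(G+Aq^1)&\le\phi(G+g)+\langle p^1,Aq^1-g\rangle+\tfrac12\|Aq^1-g\|_\infty^2\\&\le\phi(G)+\langle p^1,Aq^1\rangle-\tfrac12\|p^1-p^0\|_1^2+\tfrac12\|q^1-q^0\|_1^2+3\zeta.\end{aligned}$$
Add the symmetric inequality for the $y$-player. The bilinear and quadratic terms cancel, so
$$\phi(G+Aq^1)+\phi(G'-A^\top p^1)\le\phi(G)+\phi(G')+3\xi_{j+1}\le(1-1/\mu)\Phi_j+H/\mu+3\xi_{j+1}.$$
The last step uses convexity of $\phi$ and $\phi(0)=\log m$ in dimension $m$.

Now multiply the $x$-player's minimizing weights at $k_j$ by $1-1/\mu$, and put weight one on the post $q^1$. These weights are feasible at $k_{j+2}$. Under the true view at $k_{j+2}$, their weighted sum is within $\|E_{j+2}-E_j\|_\star$ of $G+Aq^1$. The same holds for the other player. Since $\phi$ is $1$-Lipschitz in $\ell_\infty$, (8) follows.

*Counting steps.* Consider the indices $j=\mu,\mu+2,\dots$ with $j\le J-2$. There are at least $J/2-\mu$ of them, and at most $N/K$ have $k_{j+1}-k_j>K$. So (8) applies at least $N/(8L)-\mu\ge h\mu$ times. Use (7) for all other steps, and track the positive part of $\Phi_j-H$. This gives
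$$\Phi_J\le H+2\mu e^{-h}+4\sum_j\xi_j\le H+2+4\sum_j\xi_j.$$
Take the minimizing weights at $k_J$. Since $\phi$ dominates the largest coordinate, $\mu$ times the gap of the two mixtures is at most
$$\Phi_J+\|E_J\|_\star+\|E'_J\|_\star\le H+2+5\sum_j\xi_j.$$
Apply (6) and divide by $\mu$. ∎

Put $\eta=2\kappa\rho$. Since $N/L>2\theta N$, Lemma 7(i) shows that every file sent in a usable stage has a guess within distance $\eta$ of its images. We call such a guess *near*.

**Lemma 9** (A good candidate). *By the end of the third usable stage, the $x$-player has a candidate $x^\circ$ with $\mathrm{val}(x^\circ)\ge\nu-\widetilde O(H/T+\rho)$.*

*Proof.* The first usable stage produces an archive to which Lemma 8 applies. It also produces a near guess of $Ae_1$, and hence a pure candidate $e_i$ with
$$A_{i1}\ge\max_{i'}A_{i'1}-2\eta\ge\nu-2\eta.$$

In the second usable stage, the $y$-player obtains near guesses of both files. Consider the message she makes from them. Its column $j$ satisfies $A_{ij}\le\mathrm{val}(e_i)+2\eta$. Its weights give a mixture whose value is within $2d_0\eta/\mu$ of that of the best feasible mixture. Rounding and normalizing lose at most a further $2/\mu$. By Lemma 8, the encoded mixture has value at least $\nu-\widetilde O(H/T+\rho)$.

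If $A_{i1}-A_{ij}\le10\eta$, then $\mathrm{val}(e_i)\ge\nu-14\eta$, and we take $x^\circ=e_i$.

Otherwise, consider a near guess of the message in the third usable stage. The true array is one of the possible fits, so the fitted array $(g^{b_s})_s$ is within $2\eta$ of it. Suppose $b$ is not the transmitted word. Then $g^0$ stands in place of $Ae_1$ in at least a fifth of the positions, and in place of $Ae_j$ in at least another fifth. The distance in coordinate $i$ is then at least $(A_{i1}-A_{ij})/5>2\eta$, a contradiction. So the encoded mixture becomes a candidate. ∎

*Proof of Theorem 5.* At least an $\alpha-1/L$ fraction of the rounds used is clean. In a stage that is not usable, the clean fraction is less than $3/L$. Call a reading *reliable* if it is accurate and belongs to a usable stage. By Lemma 6, the reliable readings form at least an $\alpha-6/L$ fraction of all readings of each player.

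Each stage holds a $1/L$ fraction of the readings, and $\alpha\ge10/L$. So there are at least three usable stages. Lemma 9 and its counterpart for the $y$-player prove (ii).

For (i), the reliable fraction is at least $1/2+4/L$. The reliable readings therefore form a strict majority even after any three stages are removed.

Every challenge $q$ is a strategy, so $\langle x^\circ,Aq\rangle\ge\mathrm{val}(x^\circ)$. Every reliable reading after the third usable stage thus gives $x^\circ$ a vote of at least $\mathrm{val}(x^\circ)-\rho$. The median vote of $x^\circ$ obeys the same bound.

Now take any candidate $x$. Readings before its creation vote $-\infty$. The first usable stage after its creation, if there is one, produces a challenge $q$ with $\langle x,Aq\rangle\le\mathrm{val}(x)+2\eta$. All later reliable readings vote at most $\mathrm{val}(x)+2\eta+\rho$. This bound thus holds for all reliable readings outside one stage, and hence for the median vote of $x$.

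It follows that $\mathrm{val}(x^{\rm out})\ge\mathrm{val}(x^\circ)-2\eta-2\rho$. Adding the symmetric bound for the $y$-player proves (i). ∎

### 4.3 Retaining the regret guarantee

The code can be superimposed on no-regret play at a small amplitude.

**Corollary 10.** *For every $\omega\in(0,1]$, there are deterministic uncoupled dynamics that simultaneously achieve*
$$\mathrm{Gap}(x^{\rm out},y^{\rm out})=\widetilde O\Big(\frac HT+\frac{\delta_{1/2+\gamma}}\omega\Big),\qquad \mathrm{Reg}_x^T=\widetilde O\Big(\sqrt{(H+C+\omega T)\log m_x}\Big)+O(C_x+\omega T),$$
*and the symmetric bound for the $y$-player.*

For $\omega=1/T$, this retains Theorem 3(i) up to logarithmic factors, and gives gap $\widetilde O(H/T)$ whenever $\delta_{1/2+\gamma}=0$.

*Proof.* Run the algorithm of Theorem 3(i) with one step per epoch, feeding it the epoch's average observation. Let $z$ be its current suggestion. Replace the content $q$ of each slot by $(1-\omega)z+\omega q$, and add a slot $0$ holding $z$. The receiver converts each reading to $(o_s-(1-\omega)o_0)/\omega$, clipped to $[-1,1]$. This multiplies the error in Lemma 6 by at most $2/\omega$, which proves the gap bound.

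Every suggestion is within $2\omega$ of $z$ in $\ell_1$. The epoch averages therefore form a corrupted run of the algorithm of Theorem 3(i), in which the $x$-player's share of corruption is at most $(C_x+2\omega T)/B$, and likewise for the $y$-player. Her actual regret differs from $B$ times her regret in that run by at most $2(C_x+2\omega T)$. Since $B=\widetilde O(1)$, the regret bound follows. Use a fresh copy of the same algorithm in the leftover rounds, or throughout if $\mu=0$. ∎

## 5 Error-Correcting Dynamics in Multi-player General-sum Games

Fix deterministic base dynamics, given by maps $F_i$ from finite sequences of utility vectors to strategies. Their *honest run* is
$$x_i^{(s)}=F_i(u_i^{(1)},\dots,u_i^{(s-1)}),\qquad u_i^{(s)}=U_i(x_{-i}^{(s)}).$$
We simulate its first $S$ rounds. The construction adapts Lagrange coding (Yu et al., 2019) to the simplex. It combines this with rewinding (Rajagopalan and Schulman, 1994), weighted by decoding confidence as in Forney (1966). Players know $n$ and their own indices.

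### 5.1 Learning dynamics

Use $N=\lceil S/\gamma\rceil$ epochs of $B=\lfloor T/N\rfloor$ rounds, with $d=N+2n+1$ slots per epoch. Initially, each player $j$ privately draws two independent uniform points $\pi_j,\pi_j'$ of her simplex.

**States.** Regard the finite sequences of player $i$'s utility vectors as a tree whose edges are segments of length one. Her state is a point of this tree, initially the root. If its depth is $r_i$, it determines a sequence of length $\lceil r_i\rceil$, which we call her *record*.

**Slots.** In slot $s\le\lceil r_i\rceil+1$, player $i$ places $F_i$ applied to the first $s-1$ entries of her record. Her other slots up to $N$ are uniform. The remaining $2n+1$ slots hold the following profiles:

- the profile $\pi=(\pi_1,\dots,\pi_n)$;
- for each $j$, the profile $\pi$ with $\pi_j$ replaced by $\pi_j'$;
- for each $j$, the profile $\pi$ with $\pi_j$ replaced by $\pi_j+(r_j/N)(\pi_j'-\pi_j)$.

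Each player supplies only her own component of each profile. Write $p_{j,s}$ for player $j$'s strategy in slot $s$.

**Encoding.** Let $\Lambda_1,\dots,\Lambda_d$ be the Lagrange polynomials for the nodes $1,\dots,d$. They sum to one, so $Z=\sum_s\Lambda_s^2$ is positive on $\mathbb R$. In round $t$ of the epoch, player $j$ suggests $P_j(t)/Z(t)$, where
$$P_j(z)=\sum_s\Lambda_s(z)^2p_{j,s}.$$
In an uncorrupted round, player $i$'s observation multiplied by $Z(t)^{n-1}$ equals $U_i(P_{-i}(t))$. This is a vector polynomial in $t$ of degree at most $2(n-1)(d-1)$, and its value at node $s$ is $U_i(p_{-i,s})$.

**Decoding.** Player $i$ chooses a polynomial of at most this degree that agrees with her rescaled observations in the largest fraction $f_i$ of the rounds. She evaluates it at the nodes.

Say that $j\ne i$ *influences* $i$ if $u_i$ depends on the action of $j$. In that case, the change in $U_i$ caused by replacing $\pi_j$ with $\pi_j'$ is a nonzero polynomial in the random points, and so is nonzero almost surely. Otherwise the change is zero. The third kind of profile changes $U_i$ by $r_j/N$ times this amount. A correct decoding therefore tells $i$ who influences her and what their depths are.

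**Update.** Let $\mathcal N_i$ consist of $i$ and the players who influence her. Her *target* is the point at depth $1+\min_{j\in\mathcal N_i}r_j$ along the sequence decoded from slots $1,\dots,N$. She moves toward it by the distance
$$\tau_i=\max\{0,\ 2f_i-1-\gamma/2\}\le1,$$
stopping if she reaches it. If the decoded values do not define a target, she stays where she is. Depths are at most $N-1$ at the start of any epoch, so the slots suffice.

### 5.2 Simulation guarantee and analysis

**Theorem 11** (Exact simulation). *There is an absolute constant $c_1$ with the following property. Let $\gamma\in(0,1/4]$ and $T\ge c_1nS(S+n)/\gamma^3$. For every game, with probability one, and for every corruption with $\delta_{1/2+\gamma}=0$, each player's final record begins with $u_i^{(1)},\dots,u_i^{(S)}$. She thus recovers $x_i^{(1)},\dots,x_i^{(S)}$ exactly.*

*In particular, for $T\ge2c_1n^3/\gamma^3$, the players can output sequences of strategies whose average product distribution is an $\varepsilon$-approximate correlated equilibrium of the true game, with*
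$$\varepsilon=O\Big(\frac{n^{3/2}m^{5/2}\log T}{\sqrt{\gamma^3T}}\Big).$$

*Proof.* For large $c_1$, the degree is at most $\gamma B/4$, and fewer than $\gamma T/4$ rounds are left over. Condition on the almost sure event that all influences are visible at $\pi,\pi'$.

For a point at depth $r$ in player $i$'s tree, let $r^\circ$ be the length of the part of its path from the root that follows the honest run. Define $\psi=2r^\circ-r\le r^\circ$. Along any shortest path in the tree, $\psi$ first increases at unit rate and then decreases at unit rate, where either part may be empty. Let $\psi_i$ be its value at player $i$'s state, and let $\Psi=\min_i\psi_i$.

Consider an epoch in which a fraction $f$ of the rounds is uncorrupted. We claim that afterwards every player has potential at least
$$\Psi+2f-1-\gamma/2.\tag{9}$$

Suppose first that player $i$ decodes the true polynomial. Choose $j\in\mathcal N_i$ minimizing $r_j^\circ$. Every player in $\mathcal N_i$ has at least $\lceil r_j^\circ\rceil$ correct initial entries in her record, and so fills the first $\lceil r_j^\circ\rceil+1$ slots as in the honest run. Hence the first $\lceil r_j^\circ\rceil+1$ vectors decoded by $i$ are correct.

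The target's depth lies between $r_j^\circ+1$ and $r_j+1$. Its potential is therefore at least
$$2(r_j^\circ+1)-(r_j+1)=\psi_j+1\ge\Psi+1.$$
By the shape of $\psi$ along shortest paths, her new potential is at least $\min\{\psi_i+\tau_i,\Psi+1\}\ge\Psi+\tau_i$. Since $f_i\ge f$, this gives (9).

Suppose instead that she decodes another polynomial. It agrees with the true one in at most $\gamma B/4$ rounds, so $f\le f_i\le1-f+\gamma/4$. Thus $\tau_i\le\max\{0,1-2f\}$ and $2f-1\le\gamma/4$. Her new potential is at least $\Psi-\tau_i\ge\Psi+2f-1-\gamma/4$, which again gives (9).

The average of $f$ over the epochs is at least $1/2+3\gamma/4$. Summing (9) from the initial value $\Psi=0$ gives $\Psi\ge\gamma N\ge S$ at the end. Hence $r_i^\circ\ge S$ for all $i$.

For the last claim, simulate the dynamics of Theorem 3(ii) with $S=\lfloor\sqrt{\gamma^3T/(2c_1n)}\rfloor\ge n$. ∎

## 6 Lower Bounds

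The following bounds hold even for randomized dynamics in which the players share all their information.

**Theorem 12** (Lower bounds). *Let $T$ be even, and consider any dynamics.*

*(i) For every $\delta\in[0,2]$, there are a $2\times2$ zero-sum game and a corruption with $c^{(t)}=0$ in half of the rounds and $c^{(t)}\le\delta$ in the others, for which the output has expected gap at least $\delta/4$. The same holds for the correlated equilibrium error of an output distribution.*

*(ii) For every integer $0\le k\le T$, there are a $2\times2$ zero-sum game and a corruption of $k$ rounds, with $C\le2k$, for which the time average of the suggested strategies has expected gap at least $k/(2T)$.*

*Proof.* Let
$$A^1=\frac\delta2\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad A^2=\frac\delta2\begin{pmatrix}0&0\\1&1\end{pmatrix}.$$
The gaps of any pair $(x,y)$ in these games are $\delta x(2)/2$ and $\delta x(1)/2$, which sum to $\delta/2$. The same is true of the first player's deviation gains under any joint distribution.

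For (i), give feedback from $A^1$ in the first half of the rounds and from $A^2$ in the second half. This is a permitted corruption of either game, and the output has the same distribution in both. In one of them, the expected error is at least $\delta/4$.

For (ii), take $\delta=2$ and show both players zero vectors in the first $k$ rounds. The suggestions in these rounds have the same distribution in both games. They contribute $k/T$ to the sum of the two expected gaps, and later rounds contribute nonnegative amounts. ∎

In part (i), $\delta_{1/2}=0$ and all higher quantiles are at most $\delta$. So $\gamma$ cannot be zero in Theorems 5(i) and 11, and the linear dependence on the quantile in Theorem 5(i) cannot be improved.

## 7 Conclusion and Future Work

A player's regret grows linearly with her own total deviation, but the error in finding an equilibrium need not. In two-player zero-sum games that error is governed by the median corruption, and in all finite games the breakdown point is $1/2$.

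Three questions remain open. First, the zero-sum dynamics have large polylogarithmic factors and inefficient decoders, and a polynomial-time version would be valuable. Second, the general-sum result needs exact observations in the uncorrupted rounds and has rate $\widetilde O(1/\sqrt T)$. We do not know whether $\widetilde O(1/T+\delta_{1/2+\gamma})$ is possible there with polynomial dependence on $n$ and $m$. Third, we do not claim that the term $1/T$ is optimal for arbitrary output rules. Centralized algorithms attain $\widetilde O(T^{-3/2})$ without corruption, up to logarithmic factors in the dimension (Karmarkar et al., 2026), and that rate may also admit error correction.

## Appendix A: Proof of Lemma 4

Let $Z_1,\dots,Z_d$ be independent with $\Pr[Z_s>u]=1/u$ for $u\ge1$. Draw the rows of $W$ independently from the law of $w=Z/\sum_sZ_s$. Fix $z$ with $\|z\|_1=1$. We first show that $w$ violates (4) with probability at most $3\beta/4$.

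*Upper inequality.* By symmetry, $\mathbb E\,w_s=1/d$, so $\mathbb E|\langle w,z\rangle|\le1/d$. For $\kappa\ge4/\beta$, Markov's inequality bounds the failure probability by $\beta/4$.

*Numerator.* Put $b=\beta/24$ and $X_s=|z_s|Z_s$. Condition on the index $s^*$ of the largest $X_s$ and on all $Z_s$ with $s\ne s^*$. Then $X_{s^*}$ has density $\varrho/u^2\le1/\varrho$ on $[\varrho,\infty)$, where $\varrho$ is the maximum of $|z_{s^*}|$ and the other $X_s$. Hence
$$\Pr\big[|\langle Z,z\rangle|\le b^2\big]\le2b+\Pr[\varrho<b].$$
If some $|z_s|\ge b$, then $\varrho\ge b$ always. Otherwise, the number of indices with $X_s\ge b$ has mean $1/b$ and variance at most $1/b$. The event $\varrho<b$ forces this number to be at most one, which has probability at most $4b$ by Chebyshev's inequality. The displayed probability is therefore at most $6b=\beta/4$.

*Denominator.* Let $u_0=8d/\beta$. With probability at least $1-\beta/8$, all $Z_s$ are at most $u_0$. Since $\mathbb E\min\{Z_s,u_0\}=1+\log u_0$, Markov's inequality then gives
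$$\Pr\Big[\sum_sZ_s>u_0(1+\log u_0)\Big]\le\beta/4.$$
Outside the last two events, $|\langle w,z\rangle|\ge b^2/(u_0(1+\log u_0))\ge1/(\kappa d)$, provided that $c_0$ is large.

*Uniformity in $z$.* The set of vectors $w$ violating (4) for a given $z$ is a Boolean combination of four half-spaces. These sets therefore form a class of VC dimension $O(d)$. For such a class, the expected largest difference between empirical and true probabilities over $r$ independent samples is $O(\sqrt{d/r})$ (Devroye and Lugosi, 2001, Chapters 3–4). This is less than $\beta/4$ when $r\ge c_0d/\beta^2$ and $c_0$ is large. Hence some realization of $W$ has fewer than $\beta r$ violating rows for every $z$ with $\|z\|_1=1$. By homogeneity, the same holds for every $z$. ∎
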